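# HOW OFTEN CAN SQUARE ROOT BEHAVIOR OCCUR IN PERTURBED OPTIMIZATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-parameter optimization problems with $\mathcal C^2$ data on a separable Banach space and a constraint $G(x,u)\in K$, where $K$ is closed and convex. Bonnans and Cominetti analyzed, at a single parameter value, two degenerate situations in which solutions may move like the square root of the perturbation. In the first, the Lagrange multipliers disagree about the marginal cost. In the second, a directional constraint qualification holds but there is no multiplier. We determine at how many parameter values this can happen under their second-order conditions. Both situations occur only countably often if the space is reflexive and the Hessians of the Lagrangian are weakly lower semicontinuous, or if the constraint space is finite dimensional. Without these assumptions the first can occur throughout an interval. The second can occur at all points of a given set if and only if that set is a countable union of sets of Assouad dimension less than $1/2$. In $\mathbb R^n$, $n\ge2$, with the second-order condition replaced by Robinson's condition and quadratic growth, the first situation has the same characterization with threshold $(n-1)/2$.

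**Key words.** sensitivity analysis, square root expansion, exceptional parameters, second-order conditions, Assouad dimension

**AMS subject classifications.** 49K40, 90C31, 49K27, 28A78

## 1. Introduction.

Consider the family of problems

$$(P_u)\qquad \min_x\{f(x,u): G(x,u)\in K\},\qquad u\in\mathbb R .$$

Throughout the paper $X$ is a separable Banach space, $Y$ is a Banach space, $K\subset Y$ is closed and convex, and $f:X\times\mathbb R\to\mathbb R$ and $G:X\times\mathbb R\to Y$ are of class $\mathcal C^2$. We write $v(u)$ for the optimal value, and call $z=(x,u)$ *feasible* if $G(z)\in K$. For $\mu=(\lambda_0,\lambda)\in\mathbb R\times Y^*$ let $\mathcal L(z,\mu):=\lambda_0f(z)+\langle\lambda,G(z)\rangle$. At a feasible point we set

$$M(z):=\{\mu\in\mathbb R_+\times N_K(G(z)):\ \mathcal L'_x(z,\mu)=0\},\qquad \Lambda(z):=\{\mu\in M(z):\lambda_0=1\},$$

$$\beta_\mu:=\mathcal L'_u(z,\mu),\qquad Q_\mu(d):=\mathcal L''_x(z,\mu)dd .$$

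Thus $\Lambda(z)$ is the set of Lagrange multipliers, and $\beta_\mu$ is the marginal cost predicted by $\mu\in\Lambda(z)$. We use Robinson's condition [12] and its directional version [4]:

$$(CQ)\qquad 0\in\operatorname{int}[G(z)+G'_x(z)X-K],$$

$$(DCQ)\qquad 0\in\operatorname{int}[G(z)+G'(z)(X\times(0,\infty))-K].$$

The second-order conditions are stated on the extended critical cones

$$C_\epsilon(z):=\{d\in X:\ f'_x(z)d\le\epsilon\|d\|,\ \ G'_x(z)d\in T_K(G(z))+\epsilon\|d\|B_Y\}.$$

They take the following form.

$(SOC)$ There exist $\alpha,\epsilon>0$ such that for each $d\in C_\epsilon(z)$ some $\mu\in M(z)$ with $\|\mu\|\le1$ satisfies $Q_\mu(d)\ge\alpha\|d\|^2$.

This covers both conditions used by Bonnans and Cominetti [5], namely $SOC(\Omega)$ with $\Omega$ bounded and, when $\Lambda(z)=\emptyset$, the singular condition $(SSOC)$.

The paper [5] extends to Banach spaces two theories [3, 7] in which an increment $h$ of the parameter may displace the solution by an amount of order $\sqrt h$. When multipliers exist, [5, Thm. 3.9] gives conditions under which the right derivative of $v$ equals

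$$\min_{d\in C_0(z)}\ \sup_{\mu\in\Lambda(z)}\{\beta_\mu+\tfrac12Q_\mu(d)\},$$

and the weak limits of the displacements divided by $\sqrt h$ solve this subproblem. If $\beta_\mu$ is constant on $\Lambda(z)$, the only solution is $d=0$ and one recovers the linearized estimate $\max_{\Lambda(z)}\beta_\mu$. When there is no multiplier, [5, Thm. 4.6] gives an expansion of $v$ itself at order $\sqrt h$. The phenomena described by these two theorems are therefore confined to the following sets of feasible points:

$$\Sigma_1:=\{z:\ (SOC)\text{ holds, and }\beta_\mu\text{ takes at least two values on }\Lambda(z)\},$$

$$\Sigma_2:=\{z:\ (SOC)\text{ and }(DCQ)\text{ hold, and }\Lambda(z)=\emptyset\}.$$

At such points $x$ is a strict local solution of $(P_u)$; see Lemma 2.2. Let $U_1$ and $U_2$ be the projections of these sets on the $u$-axis. Our question is how large $U_1$ and $U_2$ can be. Is square root behavior necessarily an accident, or can it persist as the parameter moves?

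The answer depends on a hypothesis of both theorems of [5] that looks purely technical:

$(LSC)$ For each $\mu\in M(z)$, the form $Q_\mu$ is weakly sequentially lower semicontinuous.

Our main results are Theorems 3.1, 4.1, 4.2, and 5.1.

Theorem 3.1 shows that, for reflexive $X$, only countably many points of $\Sigma_1\cup\Sigma_2$ satisfy $(LSC)$. It assumes nothing about the curvature of $K$. It also shows that $\Sigma_1\cup\Sigma_2$ is countable whenever $Y$ is finite dimensional.

Theorem 4.1 shows that without $(LSC)$ the set $U_1$ can contain an interval. We construct a quadratic problem in Hilbert space that satisfies all the other hypotheses of [5, Thm. 3.9] at every $u\in(0,1)$, and whose unique solution obeys $\|x(u')-x(u)\|=|u'-u|^{1/2}$.

Theorem 5.1 shows that the absence of multipliers is much more rigid. A set $E\subset\mathbb R$ is contained in $U_2$ for some problem if and only if $E$ is a countable union of sets of Assouad dimension less than $1/2$.

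Theorem 4.2 concerns the curvature of $K$, which $(SOC)$ ignores. Suppose that $(SOC)$ is replaced in the definition of $\Sigma_1$ by $(CQ)$ and quadratic growth. Then countability fails even for $X=\mathbb R^n$, $n\ge 2$, and the possible parameter sets are described by the Assouad dimension threshold $(n-1)/2$. In particular, a whole interval is possible exactly when $n\ge4$.

Earlier results on the rarity of degenerate parameters rest on other kinds of assumptions. For jointly convex problems the numbers $\beta_\mu$, $\mu\in\Lambda(z)$, are subgradients of $v$, so the countability of $U_1$ is classical. Spingarn and Rockafellar [13] apply Sard's theorem to canonical perturbations of sufficiently smooth nonlinear programs. Jongen, Jonker, and Twilt [8] classify the degenerate points of generic one-parameter nonlinear programs. Drusvyatskiy, Ioffe, and Lewis [6] treat generic perturbations of semialgebraic problems, and Bolte, Pauwels, and Traoré [2] study the multiplier formula for definable ones. Here the family is fixed, nonconvex, and merely $\mathcal C^2$, and we know of no earlier description of its degenerate parameters in this generality.

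We borrow several ideas from real analysis. The counting argument of §3 is modeled on G. C. Young's theorem comparing left and right derivates [16]. The curve used in §4.1 and §5 is a classical helix of Hilbert space [14]. The construction of §4.2 is in the spirit of Whitney's example [15], and it uses Assouad's curves [1].

In §2 we show that degenerate points lie on countably many snowflakes. Section 3 contains the countability theorem. Persistence is studied in §4 when multipliers exist and in §5 when they do not. The appendix collects the required facts from metric geometry.

## 2. The geometry of degenerate points.

Given two points $z=(x,u)$ and $z'=(x',u')$, we always write

$$\xi:=x'-x,\qquad h:=u'-u,\qquad \Delta f:=f(z')-f(z).$$

The letter $C$ denotes constants that may change from line to line. The notation $A\asymp B$ means $C^{-1}B\le A\le CB$.

DEFINITION 1. *A set $S\subset X\times\mathbb R$ is a* snowflake *if there is $\kappa\ge1$ such that $\kappa^{-1}|h|\le\|\xi\|^2\le\kappa|h|$ for all $z,z'\in S$.*

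We begin with two standard estimates; compare [5, Props. 3.6 and 4.4].

LEMMA 2.1. *Let $z$ be feasible and let $\delta,\epsilon>0$. There is $C$ such that the following hold for all feasible $z'$ near $z$.*

(i) *For every $\mu\in M(z)$ with $\|\mu\|\le1$,*

$$\lambda_0\Delta f\ge\beta_\mu h+\tfrac12Q_\mu(\xi)-\delta\|\xi\|^2-Ch^2. \tag{2.1}$$

(ii) *If $\|\xi\|\ge C|h|$, then $\xi\in C_\epsilon(z)$ or $\Delta f\ge\frac\epsilon2\|\xi\|$.*

*Proof.* Since $\langle\lambda,G(z')-G(z)\rangle\le0$, we have $\lambda_0\Delta f\ge\mathcal L(z',\mu)-\mathcal L(z,\mu)$. Expand the right-hand side to second order. The remainder is $o(\|\xi\|^2+h^2)$ uniformly for $\|\mu\|\le1$, and the mixed term is bounded by $\frac\delta2\|\xi\|^2+Ch^2$. This gives (i).

The vector $G(z')-G(z)$ belongs to $T_K(G(z))$ and differs from $G'_x(z)\xi$ by $O(|h|+\|\xi\|^2)$. Likewise $\Delta f=f'_x(z)\xi+O(|h|+\|\xi\|^2)$. If $C$ is large, $\|\xi\|\ge C|h|$, and $z'$ is near $z$, both errors are at most $\frac\epsilon2\|\xi\|$. This gives (ii). □

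LEMMA 2.2. *If $(SOC)$ holds at $z$, then so does the following Hölder stability property:*

$(HS)$ *there is $N$ such that $\|\xi\|^2\le N|h|$ for all feasible $z'$ near $z$ with $\Delta f\le0$.*

*Proof.* Apply Lemma 2.1 with the $\epsilon$ of $(SOC)$ and $\delta=\alpha/4$. If $\|\xi\|\le C|h|$ there is nothing to prove. Otherwise $\xi\in C_\epsilon(z)$, and (2.1) with the multiplier supplied by $(SOC)$ gives $0\ge\frac\alpha4\|\xi\|^2-C|h|$. □

These estimates look from $z$ toward $z'$. When both points are degenerate, we can also look back from $z'$.

PROPOSITION 2.3. (i) *The set of feasible points at which $(HS)$ holds and $\beta_\mu$ takes at least two values on $\Lambda(z)$ is a countable union of bounded snowflakes, on each of which $|\Delta f|\le C|h|$. In particular, this is true of $\Sigma_1$.*

(ii) *At each $z\in\Sigma_2$ there is $\mu\in M(z)$ with $\lambda_0=0$ and $\beta_\mu<0$. The set $\Sigma_2$ is a countable union of bounded snowflakes, on each of which $|\Delta f|^2\asymp|h|$.*

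*Proof.* (i) Given such a point $z$, choose rationals $r_1<r_2$ strictly between two values of $\beta_\mu$ on $\Lambda(z)$. Apply (2.1) to the two corresponding multipliers, after normalization. We obtain an integer $N$ such that, for all feasible $z'$ within distance $1/N$ of $z$, the estimate in $(HS)$ holds and

$$\Delta f\ge r_2h-N\|\xi\|^2\quad\text{if }h\ge0,\qquad\quad \Delta f\ge r_1h-N\|\xi\|^2\quad\text{if }h\le0 .$$

Group the points according to $(r_1,r_2,N)$. Using separability, split each group into countably many sets of diameter at most $1/N$.

Let $z,z'$ lie in one of these sets, with $h\ge0$. The first inequality at $z$ and the second at $z'$ give

$$r_2h-N\|\xi\|^2\le\Delta f\le r_1h+N\|\xi\|^2. \tag{2.2}$$

Hence $(r_2-r_1)h\le2N\|\xi\|^2$. Applying $(HS)$ at the point with the larger cost gives $\|\xi\|^2\le Nh$. So the set is a snowflake, and (2.2) yields $|\Delta f|\le Ch$.

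(ii) Let $z\in\Sigma_2$. Every element of $M(z)$ has the form $\mu=(0,\lambda)$. By $(DCQ)$, each small $y\in Y$ can be written as $G(z)+G'(z)(d,t)-k$ with $t>0$ and $k\in K$, and then $\langle\lambda,y\rangle\ge t\beta_\mu$. Therefore

$$\beta_\mu<0\qquad\text{for all }\mu\in M(z)\setminus\{0\}. \tag{2.3}$$

Next we check that $M(z)\ne\{0\}$. Under $(DCQ)$ and $\Lambda(z)=\emptyset$, the linearized problem

$$\min_d\{f'(z)(d,1):\ G'(z)(d,1)\in T_K(G(z))\}$$

has value $-\infty$; see [5, §§1 and 4.1]. A minimizing sequence tends to infinity in norm and eventually lies in $C_\epsilon(z)$. Thus $C_\epsilon(z)\neq\{0\}$, and $(SOC)$ supplies a nonzero $\mu$.

With this $\mu$, inequality (2.1) gives

$$|h|\le N\|\xi\|^2\qquad\text{for all feasible }z'\text{ near }z\text{ with }h\le0, \tag{2.4}$$

for some $N$. We claim that, after increasing $N$, we also have

$$\Delta f\ge\|\xi\|/N\qquad\text{for all feasible }z'\text{ near }z\text{ with }h\le0. \tag{2.5}$$

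If $\xi=0$, then $z'=z$ by (2.4). Otherwise (2.4) allows us to use Lemma 2.1(ii), and it suffices to exclude $\xi\in C_\epsilon(z)$. In that case take the multiplier supplied by $(SOC)$. It satisfies $\beta_\mu h\ge0$ by (2.3), so (2.1) and (2.4) give $0\ge\frac\alpha4\|\xi\|^2-C\|\xi\|^4$. This is impossible for small $\xi\ne0$.

As in (i), split $\Sigma_2$ into countably many bounded sets, on each of which $f$ is Lipschitz and $(HS)$, (2.4), and (2.5) apply to every pair with a common $N$. Take such a pair with $h\ge0$. Applying (2.4) and (2.5) at $z'$ gives $h\le N\|\xi\|^2$ and $-\Delta f\ge\|\xi\|/N$. Then $(HS)$ at $z$ gives $\|\xi\|^2\le Nh$. Finally, $|\Delta f|\le C(\|\xi\|+h)\le C\sqrt h$. □

## 3. Countability of degenerate points.

We now show that a compactness assumption forces these snowflakes to be countable.

THEOREM 3.1. (a) *If $X$ is reflexive, at most countably many points of $\Sigma_1\cup\Sigma_2$ satisfy $(LSC)$.*

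(b) *If $Y$ is finite dimensional, $\Sigma_1\cup\Sigma_2$ is at most countable.*

When $\Lambda(z)\ne\emptyset$, it is enough to check $(LSC)$ on $\Lambda(z)$, because every element of $M(z)$ is a norm limit of positive multiples of Lagrange multipliers. Thus, for separable $X$, (a) covers the degenerate points to which [5, Thms. 3.9 and 4.6] apply. It also covers every problem with $\dim X<\infty$.

The proof rests on the fact that, at most points, some limiting secant is also seen in reverse.

LEMMA 3.2. *Let $S$ be a separable metric space, and let $Z$ be a compact metrizable space with a continuous involution $\iota$. Suppose that $\Phi(z,z')\in Z$ is defined for distinct $z,z'\in S$ and satisfies $\Phi(z',z)=\iota\Phi(z,z')$. Let $A(z)$ be the set of cluster points of $\Phi(z,z')$ as $z'\to z$. Then $A(z)\cap\iota A(z)\ne\emptyset$ for all but countably many $z\in S$.*

*Proof.* Let $\mathcal O$ be the countable family of finite unions of members of a countable base of $Z$, including the empty union. Suppose that the compact sets $A(z)$ and $\iota A(z)$ are disjoint, and separate them by disjoint open sets $O_1,O_2$. By compactness there is $O\in\mathcal O$ with $A(z)\subset O\subset O_1\cap\iota O_2$. Then $O\cap\iota O=\emptyset$. Since $Z$ is compact, there is an integer $j$ such that $\Phi(z,z')\in O$ whenever $0<\operatorname{dist}(z,z')<1/j$.

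Two distinct points with the same pair $(O,j)$ are at distance at least $1/j$, since otherwise $O$ would contain both $\Phi(z,z')$ and $\iota\Phi(z,z')$. By separability, each pair $(O,j)$ accounts for at most countably many points. □

*Proof of Theorem* 3.1. By Proposition 2.3 it suffices to consider one snowflake $S\subset\Sigma_1\cup\Sigma_2$, with constant $\kappa$. After a further countable splitting, we may assume that the second derivatives of $f$ and $G$ are bounded on the convex hull of $S$.

(a) Let $W$ be the closed ball of radius $\sqrt\kappa$ in $X$ with the weak topology. It is compact and metrizable. Put

$$Z:=W\times\{-1,1\}\times[-\infty,\infty],\qquad \Phi(z,z'):=\left(\frac{\xi}{\sqrt{|h|}},\ \frac h{|h|},\ \frac{\Delta f}{|h|}\right),$$

and let $\iota$ change all three signs. By Lemma 3.2 it is enough to show that $A(z)\cap\iota A(z)=\emptyset$ when $z\in S$ satisfies $(LSC)$.

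Suppose that $(d,\sigma,\omega)$ and $(-d,-\sigma,-\omega)$ both lie in $A(z)$. By symmetry we may assume $\omega\le0$. Divide (2.1) by $|h|$, pass to the limit using $(LSC)$, and let $\delta\downarrow0$. For every $\mu\in M(z)$ we get

$$\lambda_0\omega\ge\beta_\mu\sigma+\tfrac12Q_\mu(d),\qquad -\lambda_0\omega\ge-\beta_\mu\sigma+\tfrac12Q_\mu(d), \tag{3.1}$$

where $\lambda_0\omega:=0$ if $\lambda_0=0$. These inequalities force $\lambda_0\omega$ to be finite, and their sum gives $Q_\mu(d)\le0$.

Along a sequence producing $(d,\sigma,\omega)$, the vectors $d_n:=\xi_n/\sqrt{|h_n|}$ satisfy

$$\operatorname{dist}\big(G'_x(z)d_n,T_K(G(z))\big)=O(\sqrt{|h_n|}),\qquad f'_x(z)d_n=\sqrt{|h_n|}\left(\frac{\Delta f_n}{|h_n|}+O(1)\right).$$

The tangent cone is weakly closed and $\Delta f_n/|h_n|$ is bounded above. Hence $d\in C_0(z)$, and $(SOC)$ implies $d=0$.

Now (3.1) reads $\beta_\mu\sigma=\lambda_0\omega$ for all $\mu\in M(z)$. So $\beta_\mu$ is constant on $\Lambda(z)$ and vanishes when $\lambda_0=0$. The first conclusion excludes $z\in\Sigma_1$. By Proposition 2.3(ii), the second excludes $z\in\Sigma_2$.

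(b) Replace the first component of $\Phi$ by

$$|h|^{-1}(f,G)''_x\big(\tfrac12(z+z')\big)\xi\xi\in\mathbb R\times Y .$$

It stays in a compact ball, which we take as $W$, and it is symmetric in $(z,z')$. Let $\iota$ change only the last two signs.

Suppose that $(w,\sigma,\omega)$ and $(w,-\sigma,-\omega)$ lie in $A(z)$, with $\omega\le0$. Then (3.1) holds with $\langle\mu,w\rangle$ in place of $Q_\mu(d)$, so $\langle\mu,w\rangle\le0$ for all $\mu\in M(z)$. Along a sequence producing $(w,\sigma,\omega)$ we have $\|\xi_n\|^2\ge|h_n|/\kappa$ and $\Delta f_n\le C|h_n|$. By Lemma 2.1(ii), $\xi_n\in C_\epsilon(z)$ for large $n$. The multipliers $\mu_n$ supplied by $(SOC)$ then satisfy

$$\langle\mu_n,w\rangle=Q_{\mu_n}(\xi_n)/|h_n|+o(1)\ge\alpha/\kappa+o(1),$$

a contradiction. □

*Remark.* Every countable set $\{u_j\}$ does occur. Take a smooth $g:\mathbb R\to\mathbb R$ with $g(y)=u_j+(y-j)^2$ near $y=j$. Then $\{u_j\}\subset U_1$ for the problem $\min\{t:\pm(g(y)-u)\le t\}$, and $\{u_j\}\subset U_2$ for the problem $\min\{-y:g(y)\le u\}$.

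## 4. Persistence when multipliers exist.

### 4.1. A problem that is degenerate throughout an interval.

We fix some notation that will also be used in §5. Let $H:=L^2(0,1)$, and let $B$ be its closed unit ball with the weak topology. For $s\in[0,1]$ and $y\in H$ put

$$c(s):=\mathbf 1_{(0,s)},\qquad y_s^+:=(y-c(s))\mathbf 1_{(s,1)},\qquad y_s^-:=(y-c(s))\mathbf 1_{(0,s)},$$

$$a_s:=\|y_s^+\|^2,\qquad b_s:=\|y_s^-\|^2 .$$

The maps $s\mapsto y_s^\pm$ are norm continuous, and $a_s+b_s=\|y-c(s)\|^2$. At $y=c(u)$ we have

$$a_s=\max(u-s,0),\qquad b_s=\max(s-u,0). \tag{4.1}$$

So quadratic forms can distinguish the forward secants of $c$ from the backward ones, although both tend weakly to zero after normalization.

THEOREM 4.1. *There is a problem with $X$ a separable Hilbert space, $f$ linear, $G$ a polynomial of degree two, and $K$ the cone of nonpositive continuous functions on a compact metric space, such that the following hold for all $u,u'\in(0,1)$.*

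(a) *$(P_u)$ has a unique solution $x(u)$, and $\|x(u')-x(u)\|=|u'-u|^{1/2}$.*

(b) *The point $(x(u),u)$ belongs to $\Sigma_1$ and satisfies $(CQ)$. It satisfies all the hypotheses of* [5, Thm. 3.9], *in its variant* (i), *except weak lower semicontinuity.*

(c) *$v(u)=0$, whereas the linearized estimate of $v'(u)$ is at least $1$.*

*Proof.* Let $X:=H\times\mathbb R$ and $x=(y,t)$. We minimize $t$ subject to

$$\pm\big(a_s-b_s-(u-s)\big)\le t, \tag{4.2}$$

$$2\langle e,y_s^+\rangle\langle e',y_s^-\rangle\le t, \tag{4.3}$$

$$\pm\int_0^r(y-c(s))-a_s-b_s\le t, \tag{4.4}$$

for both signs, all $s,r\in[0,1]$, and all $e,e'\in B$. The indices form a compact metrizable space $T$. The left-hand sides minus $t$ define a continuous polynomial $G$ of degree two with values in $C(T)$. Increasing $t$ decreases every component of $G$ at unit rate, so $(CQ)$ holds at all feasible points.

By (4.1), the point $x(u):=(c(u),0)$ is feasible for $(P_u)$. For any feasible $(y,t)$, constraints (4.2) and (4.3) with $s=u$ give

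$$t\ge\max\{|a_u-b_u|,\ 2\sqrt{a_ub_u}\}\ge\frac{a_u+b_u}{\sqrt2}=\frac{\|y-c(u)\|^2}{\sqrt2}. \tag{4.5}$$

This proves (a) and $v(u)=0$.

At $z=(x(u),u)$, the constraints (4.2) and (4.3) with $s=u$ are active, and their left-hand sides have zero derivative in $y$. The corresponding Dirac masses are therefore Lagrange multipliers. Those coming from (4.2) have $\beta_\mu=\mp1$, which proves (c).

Let $d=(d_y,d_t)\in C_\epsilon(z)$. The cost gives $d_t\le\epsilon\|d\|$, and any of these active constraints gives $-d_t\le\epsilon\|d\|$. For $\epsilon=1/2$ it follows that $\|d_y\|^2\ge\frac34\|d\|^2$. As in (4.5), one of the Dirac multipliers satisfies $Q_\mu(d)\ge\sqrt2\|d_y\|^2\ge\|d\|^2$. Thus the second-order condition holds with Lagrange multipliers, and $z\in\Sigma_1$.

Finally, if $d\in C_0(z)$, then (4.4) with $s=u$ gives $|\int_0^rd_y|\le d_t\le0$ for all $r$. Hence $C_0(z)=\{0\}$, and the extended polyhedricity hypothesis of [5] holds trivially. The curve $x(\cdot)$ is an optimal path. This proves (b). □

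### 4.2. The effect of curvature in finite dimensions.

We say that *quadratic growth* holds at $z=(x,u)$ if there is $\gamma>0$ such that $f(x',u)\ge f(z)+\gamma\|x'-x\|^2$ for all $x'$ near $x$ that are feasible for $(P_u)$. Unlike $(SOC)$, this property may be produced by the curvature of $K$. Let

$$\Sigma_3:=\{z:\ (CQ)\text{ and quadratic growth hold, and }\beta_\mu\text{ takes at least two values on }\Lambda(z)\},$$

and let $U_3$ be its projection on the $u$-axis. The Assouad dimension $\dim_A$ is recalled in the appendix.

THEOREM 4.2. *Let $n\ge2$ and $E\subset\mathbb R$. The following are equivalent.*

(a) *$E\subset U_3$ for some problem with $X=\mathbb R^n$.*

(b) *$E$ is a countable union of sets of Assouad dimension less than $(n-1)/2$.*

*In* (a) *one can take $Y=\mathbb R^{n+1}$, $G$ linear, and $f$ quadratic. For $n\ge4$ there is such a problem that has, for every $u\in[0,1]$, value $0$ and a unique solution $x(u)$, with $(x(u),u)\in\Sigma_3$ and $\|x(u')-x(u)\|\asymp|u'-u|^{1/2}$ on $[0,1]$.*

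The construction is based on the following lemma.

LEMMA 4.3. *Let $E\subset\mathbb R$ be nonempty and compact, and let $p:E\to\mathbb R^k$ satisfy*

$$|u-s|\le|p(u)-p(s)|^2\le\kappa|u-s|\qquad\text{for all }u,s\in E. \tag{4.6}$$

*Put $m:=2+8\kappa$. There is $\varphi:\mathbb R^k\times\mathbb R\to\mathbb R$ such that $\varphi(y,u)+m|y|^2$ is convex and, for all $u\in E$, $y\in\mathbb R^k$, and $u'\in\mathbb R$,*

$$\varphi(p(u),u)=0,\qquad \varphi(y,u)\ge|y-p(u)|^2,\qquad \varphi(y,u')\ge2\kappa|u'-u|-m|y-p(u)|^2. \tag{4.7}$$

*Proof.* For $w\in\mathbb R^k$ choose $\pi(w)\in E$ such that $p(\pi(w))$ is a point of $p(E)$ nearest to $w$. Call $(w,s,\sigma)\in\mathbb R^k\times E\times\{-1,1\}$ *admissible* if $\sigma(\pi(w)-s)\ge0$. Define

$$\varphi(y,u):=\sup\big\{|w-p(s)|^2-m|y-w|^2-2\kappa\sigma(u-s):\ (w,s,\sigma)\text{ admissible}\big\}.$$

The supremum is finite because $m>1$, and $\varphi+m|y|^2$ is a supremum of affine functions. Taking $w=y$ and $s=u$ gives the second relation in (4.7). Taking $w=p(u)$ and $s=u$, for which both signs are admissible, gives the third.

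It remains to prove $\varphi(p(u),u)\le0$. Let $(w,s,\sigma)$ be admissible and put $u_0:=\pi(w)$. Since $|w-p(u_0)|\le|w-p(u)|$, we have

$$|u_0-u|\le|p(u_0)-p(u)|^2\le4|w-p(u)|^2 .$$

Consequently

$$|w-p(s)|^2\le2|w-p(u_0)|^2+2\kappa\sigma(u_0-s)\le(2+8\kappa)|w-p(u)|^2+2\kappa\sigma(u-s),$$

which is the required inequality. □

*Proof of Theorem* 4.2. (a) $\Rightarrow$ (b). We first check $(HS)$ at $z\in\Sigma_3$. Let $z'$ be feasible and near $z$, with $\Delta f\le0$. By Robinson's stability theorem [12], there is $x''$ feasible for $(P_u)$ with

$$\|x''-x'\|\le C\operatorname{dist}(G(x',u),K)\le C|h| .$$

Quadratic growth gives $\gamma\|x''-x\|^2\le f(x'',u)-f(z)\le C|h|$, and $(HS)$ follows. By Proposition 2.3(i), it suffices to treat a bounded snowflake $S\subset\Sigma_3$ on which $|\Delta f|\le C|h|$.

Fix $\bar z\in S$ and put $\ell:=f'_x(\bar z)$. If $\ell=0$, then $(CQ)$ forces every Lagrange multiplier to have $\lambda=0$, which contradicts $\bar z\in\Sigma_3$. So $\ell\ne0$. For $z,z'\in S$ close enough to $\bar z$ we obtain

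$$|\ell\xi|\le|\Delta f|+C|h|+\tfrac14\|\ell\|\|\xi\|\le C\|\xi\|^2+\tfrac14\|\ell\|\|\xi\|\le\tfrac12\|\ell\|\|\xi\| .$$

The orthogonal projection $P$ onto $\ker\ell\cong\mathbb R^{n-1}$ therefore satisfies $\|P\xi\|^2\asymp|h|$ on this part of $S$. By Proposition 6.1, the corresponding parameters form a set of Assouad dimension less than $(n-1)/2$. Countably many such parts cover $S$.

(b) $\Rightarrow$ (a). Let $k:=n-1$. Cover $E$ by nonempty compact sets $E_j$, $j\ge1$, with $\dim_AE_j<k/2$. Proposition 6.1 gives maps $p_j:E_j\to\mathbb R^k$ satisfying (4.6). Translate them so that their graphs lie far apart, and let $\varphi_j$ be given by Lemma 4.3. Choose smooth compactly supported functions $\chi_j(y,u)\ge0$, equal to $1$ near $\{(p_j(u),u):u\in E_j\}$, whose supports are disjoint and form a locally finite family.

On $\operatorname{supp}\chi_j$, the finite convex function $\varphi_j+m_j|y|^2$ is a supremum of affine functions with bounded coefficients. Hence $\chi_j\varphi_j$ is a supremum of smooth functions with uniformly bounded Hessians. So $\chi_j\varphi_j+L_j(|y|^2+u^2)$ is convex for some $L_j>0$. Put

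$$\varphi:=\sum_j2^{-j}L_j^{-1}\chi_j\varphi_j .$$

With $L=1$, the function $\psi:=\varphi+L(|y|^2+u^2)$ is finite and convex. Consider

$$\min_{(y,t)\in\mathbb R^k\times\mathbb R}\ \{t-L(|y|^2+u^2):\ (y,u,t)\in\operatorname{epi}\psi\}. \tag{4.8}$$

Increasing $t$ leads into the interior of $\operatorname{epi}\psi$, so $(CQ)$ holds at all feasible points.

Let $u\in E_j$, $\bar y:=p_j(u)$, and $\bar t:=\psi(\bar y,u)$. Near $(\bar y,u)$ the function $\varphi$ is a positive multiple of $\varphi_j$. By (4.7), the cost vanishes at $(\bar y,\bar t)$, and at nearby feasible points of $(P_u)$ it satisfies $f\ge\gamma|y-\bar y|^2$ for some $\gamma>0$. Since $t-\bar t=f+L(|y|^2-|\bar y|^2)$, we also have $|t-\bar t|\le C\sqrt f$ there. Thus quadratic growth holds.

The last relation in (4.7) shows that $(2L\bar y,\,2Lu\pm\gamma')\in\partial\psi(\bar y,u)$ for some $\gamma'>0$. The vectors $\lambda=(2L\bar y,\,2Lu\pm\gamma',\,-1)$ then give Lagrange multipliers with $\beta_\mu=\pm\gamma'$. Hence $u\in U_3$.

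For the last assertion, let $n\ge4$. Proposition 6.1 gives a map $p$ satisfying (4.6) on $[0,1]$. Use (4.8) with the function $\varphi$ of Lemma 4.3 itself and with $L=m$. The argument just given applies, and (4.7) shows that the value is $0$ and the unique solution is $x(u)=(p(u),\,m(|p(u)|^2+u^2))$. □

## 5. Persistence when multipliers do not exist.

On the snowflakes that make up $\Sigma_2$, the cost itself varies like a square root. Since the cost is a single real number, infinite dimensionality of $X$ cannot provide unlimited room. It turns out that this is the only obstruction.

THEOREM 5.1. *For $E\subset\mathbb R$ the following are equivalent.*

(a) *$E\subset U_2$ for some problem on a separable Banach space.*

(b) *$E$ is a countable union of sets of Assouad dimension less than $1/2$.*

*In* (a) *one can take $X$ to be a Hilbert space, $f$ linear, and $G$ of class $\mathcal C^\infty$.*

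The main step is the case of one compact set, where we obtain global solutions and quadratic data.

LEMMA 5.2. *Let $E\subset[0,1]$ be nonempty and compact, with $\dim_AE<1/2$. There is a problem on $X=H\times\mathbb R$, with $f$ linear and $G$ a polynomial of degree two, such that for every $u\in E$ the problem $(P_u)$ has a unique solution $x(u)$, the point $(x(u),u)$ belongs to $\Sigma_2$, and*

$$v(u)-v(u+h)\asymp\sqrt h\qquad\text{as }h\downarrow0. \tag{5.1}$$

*Proof.* By Proposition 6.1 there is an increasing $\tau:E\to\mathbb R$ with

$$|u-s|\le|\tau(u)-\tau(s)|^2\le\kappa|u-s| .$$

We use the notation of §4.1. Put $R:=\sqrt{8(\kappa+1)}$, $\eta_s:=t-\tau(s)$, and $B_+:=\{e\in B:e\ge0\}$. For $s\in E$ and $e\in B_+$ define

$$g_{s,*}(y,t):=\frac4{R^2}(\eta_s^2+a_s)-2b_s,\qquad g_{s,e}(y,t):=b_s-3\eta_s^2-3R\,\eta_s\langle e,y_s^-\rangle .$$

The indices $(s,i)$ range over the compact metrizable space $T:=E\times(\{*\}\sqcup B_+)$. The problem is

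$$\min\{-t:\ \ y\le1\text{ a.e.},\ \ g_{s,i}(y,t)\le u-s\ \text{ for all }(s,i)\in T\}.$$

Thus $Y=H\times C(T)$ and $K$ is the product of the two nonpositive cones. Fix $u\in E$, and let $x(u):=(c(u),\tau(u))$ and $z:=(x(u),u)$.

*Feasibility.* Let $s\in E$ and $w:=|u-s|$. We evaluate the constraints at $x(u)$ using (4.1). If $s\le u$, then $y_s^-=0$, $a_s=w$, and $\eta_s^2\le\kappa w$. Hence $g_{s,*}\le w/2$ and $g_{s,e}\le0$. If $s>u$, then $a_s=0$, $b_s=w$, $y_s^-\le0$, and $-\sqrt{\kappa w}\le\eta_s\le-\sqrt w$. Hence $g_{s,*}\le-3w/2$ and $g_{s,e}\le-2w$. In all cases

$$g_{s,i}(x(u))-(u-s)\le-\tfrac12|u-s|. \tag{5.2}$$

So $z$ is feasible, and the active indices are exactly those with $s=u$.

*Qualification.* Given a small $(w_1,w_2)\in Y$, take $d=(w_1,0)$. The first component of $G(z)+G'(z)(d,1)-(w_1,w_2)$ is $c(u)-1\le0$. The second is at most $-1+C\|w_1\|+\|w_2\|<0$. This proves $(DCQ)$.

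*Absence of multipliers.* Each $q_i(d):=g_{u,i}(x(u)+d)$ is a quadratic form in $d$, so the active functions $g_{u,i}$ have zero derivative at $x(u)$. The $C(T)^*$-component of a normal vector is a measure carried by the active indices. The $t$-component of $\mathcal L'_x(z,\mu)$ therefore equals $-\lambda_0$, and $\Lambda(z)=\emptyset$. On the other hand, the Dirac mass at $(u,i)$ defines an element $\mu\in M(z)$ with $\lambda_0=0$ and $Q_\mu=2q_i$.

*The second-order condition.* Write $d=(d_y,\eta)$, and put

$$d^-:=d_y\mathbf 1_{(0,u)},\qquad b:=\|d^-\|^2,\qquad a:=\|d_y-d^-\|^2 .$$

Let $q:=\max_iq_i$ and $D:=\{d:\eta\ge0,\ d^-\le0\}$. We claim that

$$q(d)\ge\frac{\|d\|^2}{1+R^2}\qquad\text{for all }d\in D. \tag{5.3}$$

If $\eta^2+a\ge R^2b$, then $q_*(d)\ge2(\eta^2+a)/R^2\ge\|d\|^2/R^2$. Otherwise $b>0$ and $0\le\eta\le R\sqrt b$. Taking $e:=-d^-/\sqrt b\in B_+$, we get

$$q_e(d)=b+3\eta(R\sqrt b-\eta)\ge b\ge\frac{\|d\|^2}{1+R^2}.$$

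This proves (5.3). Now let $d\in C_\epsilon(z)$ be a unit vector. Then $\eta\ge-\epsilon$, and the constraint $y\le1$ shows that the positive part of $d^-$ has norm at most $\epsilon$. So $\operatorname{dist}(d,D)\le2\epsilon$. Since $q$ is Lipschitz on bounded sets, (5.3) gives $(SOC)$ for small $\epsilon$. Hence $z\in\Sigma_2$.

*Optimality and* (5.1). Let $h\ge0$, and let $x(u)+d$ be feasible for $(P_{u+h})$ with cost at most $-\tau(u)$. Then $d\in D$ and $q(d)\le h$, so $\|d\|^2\le(1+R^2)h$. For $h=0$ this shows that $x(u)$ is the unique solution. For $h>0$ it gives $v(u)-v(u+h)\le C\sqrt h$.

Conversely, replace $x(u)$ by $x(u)+(0,\delta)$ with $\delta>0$. This increases $g_{s,i}$ by at most

$$C\big(\delta\sqrt{|u-s|}+\delta^2\big)\le\tfrac12|u-s|+C'\delta^2,$$

with $C'$ independent of $(s,i)$. By (5.2), the new point is feasible for $(P_{u+h})$ when $C'\delta^2=h$. Hence $v(u)-v(u+h)\ge\sqrt{h/C'}$. □

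*Proof of Theorem* 5.1. (a) $\Rightarrow$ (b). On each snowflake of Proposition 2.3(ii), the cost is a real function of the parameter that satisfies $|\Delta f|^2\asymp|h|$. Apply Proposition 6.1 with $k=1$.

(b) $\Rightarrow$ (a). Cover $E$ by sets $k_j+E_j$, $j\ge1$, where $k_j\in\mathbb Z$ and $E_j$ is as in Lemma 5.2. Let $G_j$ be the corresponding constraint mappings. Every nonempty compact metric space is a continuous image of the Cantor set, so we may index the constraints of all these problems by the Cantor set. Repeating constraints in this way does not affect the proof of the lemma, and all the problems now have the same $Y$ and $K$.

Let $y_j\in H$ be the constant function $10j$. Choose a smooth $\chi:\mathbb R\to\mathbb R$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Keep $f=-t$ and put

$$G(y,t,u):=\sum_j\chi(\|y-y_j\|^2)\,G_j(y-y_j,\,t,\,u-k_j).$$

The sum is locally finite. In the region $\|y-y_j\|<2$ the new problem is a translate of the $j$th one. Since $\|c(u)\|\le1$ and membership in $\Sigma_2$ is a local property, $k_j+E_j\subset U_2$ for every $j$. □

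COROLLARY 5.3. *The set $U_2$ always has zero $\frac12$-dimensional Hausdorff measure, and it can have Hausdorff dimension $\frac12$. Some compact sets of Hausdorff dimension zero are contained in $U_2$ for no problem on a separable space.*

*Proof.* Hausdorff dimension does not exceed Assouad dimension, which gives the first assertion. For the second, apply Theorem 5.1 to a union of middle-interval self-similar Cantor sets whose dimensions increase to $1/2$.

For the third, choose $J\subset\mathbb N$ of density zero containing arbitrarily long runs of consecutive integers. The compact set $E:=\{\sum_{j\in J}e_j2^{-j}:e_j\in\{0,1\}\}$ has Hausdorff dimension zero. Each nonempty relatively open part of $E$ contains arbitrarily long arithmetic progressions, and so has Assouad dimension $1$. By Baire's theorem, in any countable decomposition of $E$ the closure of some piece contains such a part. Thus (b) of Theorem 5.1 fails. □

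*Remark.* Theorem 5.1 concerns the qualification and second-order conditions that define $\Sigma_2$. We do not claim that its examples satisfy the additional no-gap hypothesis of [5, Thm. 4.6].

## 6. Appendix: Snowflakes in Euclidean spaces.

The *Assouad dimension* $\dim_AE$ of a set $E\subset\mathbb R^k$ is the infimum of the $\theta\ge0$ with the following property: there is $C$ such that, for all $0<r<R$, the part of $E$ in any ball of radius $R$ can be covered by at most $C(R/r)^\theta$ balls of radius $r$. It is unchanged by taking closures, and a map satisfying (4.6) doubles it. We use two published facts.

(F1) [10, Thm. 5.2] A set in $\mathbb R^k$ has Assouad dimension less than $k$ if and only if it is *porous*, that is, there is $\delta>0$ such that every ball of radius $R$ contains a ball of radius $\delta R$ that misses the set.

(F2) [1, §4] If $1/k<\rho<1$, there is a curve $\Gamma:[0,1]\to\mathbb R^k$ with $|\Gamma(t)-\Gamma(t')|\asymp|t-t'|^\rho$.

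The next statement is essentially known. For $k\le2$ it is closely related to the embedding theorems for ultrametric spaces in [9, 11]. We include a proof because we also need monotonicity.

PROPOSITION 6.1. *Let $E\subset\mathbb R$ be bounded and let $k\ge1$. There is a map $p:E\to\mathbb R^k$ with $|p(u)-p(s)|^2\asymp|u-s|$ if and only if $\dim_AE<k/2$. In that case $p$ can be chosen to satisfy* (4.6), *and to be increasing if $k=1$.*

*Proof.* Any such map satisfies (4.6) after multiplication by a positive constant.

Assume (4.6) and fix an integer $J>16\kappa$. Given a ball with center $y$ and radius $R$, choose a unit vector $e$. Consider the balls of radius $R/(8J)$ centered at $y+\frac{jR}{2J}e$, $j=0,\dots,J$, all of which lie in the given ball. Suppose that each contains a point $p(u_j)$. Then $|p(u_j)-p(u_{j-1})|\le R/J$, so $|u_J-u_0|\le R^2/J$. On the other hand $|p(u_J)-p(u_0)|\ge R/4$. Thus $R^2/16\le\kappa R^2/J$, a contradiction. So $p(E)$ is porous, and (F1) gives $2\dim_AE=\dim_Ap(E)<k$.

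Conversely, let $\dim_AE<k/2$. We may assume that $E$ is compact. For $k\ge3$, use (F2) with $\rho=1/2$. For $k=1$ put $\theta:=1/2$, and for $k=2$ choose $\theta\in(1/2,1)$ larger than $\dim_AE$. Fix $\theta'\in(\dim_AE,\theta)$. Call the bounded components of $\mathbb R\setminus E$ *gaps*, and for $u\in E$ define

$$\tau(u):=\sum\{|I|^\theta:\ I\text{ is a gap to the left of }u\}.$$

Let $s<u$ be points of $E$. Since $E$ has measure zero, the lengths of the gaps in $[s,u]$ add up to $u-s$. Their $\theta$th powers therefore add up to at least $(u-s)^\theta$.

The gaps in $[s,u]$ with length in $(2^{-j-1}(u-s),\,2^{-j}(u-s)]$ have left endpoints in $E$ that are more than $2^{-j-1}(u-s)$ apart. So there are at most $C2^{j\theta'}$ of them. Summing over $j\ge0$ shows that $\tau$ is finite and

$$(u-s)^\theta\le\tau(u)-\tau(s)\le C(u-s)^\theta .$$

For $k=1$ take $p=\tau$. For $k=2$, rescale $\tau$ into $[0,1]$ and compose it with the curve given by (F2) for $\rho=1/(2\theta)\in(1/2,1)$. □
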